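# The Minimax Regret of Horizon-Free Reinforcement Learning via Surrogate Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with $S$ states, $A$ actions, horizon $H$, time-homogeneous dynamics and total reward at most one per episode. The minimax regret over $K$ episodes is known to be $\sqrt{SAK}$ up to logarithmic factors. It was recently shown that some extra factor is unavoidable, and the exact order was left open. We prove that, once $K$ exceeds a threshold depending only on $S$ and $A$, the minimax regret is
$$\Theta\Big(\sqrt{SAK\,\log\log\log\min\{S,H\}}\Big).$$
The upper bound comes from an information-theoretic analysis of posterior sampling. Its main ingredient is a compression theorem: at each state-action pair, the $H$ optimal value functions can be replaced by $\mathrm{poly}(\log\log\min\{S,H\})$ *surrogate value functions* at a small cost in variance. When the rewards lie in $[0,1]$ at every step, the same analysis gives $\Theta(H\sqrt{SAK})$ with no logarithmic factor.

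## 1 Introduction

Jiang and Agarwal (2018) asked whether a long planning horizon makes reinforcement learning (RL) statistically harder when the total reward of an episode is normalized to one. For tabular Markov decision processes (MDPs) with time-homogeneous dynamics, the answer is negative up to logarithms. The best horizon-free regret bound is $\tilde O(\sqrt{SAK}+S^8A^3)$ (Zhou et al., 2026), which nearly matches the rate $\sqrt{SAK}$ of contextual bandits.

The two problems are nevertheless different. Chen (2026) proved that regret $O(\sqrt{SAK})$ is impossible, even for arbitrarily large $K$, and left the following question open: *what is the exact order of the horizon-free minimax regret?*

The difficulty is that one transition vector serves many purposes. With $t$ steps remaining, the learner cares about its inner product with the value function $V_t$. A union bound over $t$ costs a factor $\sqrt{\log H}$, and Chen's result shows that this cost cannot be removed entirely. We determine how many of these directions matter.

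**Main contributions:**

1. We prove that, along any near-optimal policy, the value functions can be compressed into very few surrogates per state-action pair (Proposition 1).
2. We deduce the regret bound $O(\sqrt{SAK\log\log\log\min\{S,H\}})$, plus a lower-order term that is bounded independently of $H$ (Theorem 1). The leading term contains no $\log K$, $\log S$ or $\log A$.
3. We prove a matching lower bound for all $S\ge4$, $A\ge2$ and $H\ge3$ (Theorem 2).

**Highlights on technical novelty:** We compare the agent with copies of itself that have more time or less time. Along an optimal trajectory, the benefit of extra time is a supermartingale and the cost of lost time is a submartingale. Together, these facts limit how often the time scale on which $V_t$ varies can move, so a binary search over scales finds a good surrogate. There are about $\log H$ scales, the search has about $\log\log H$ depths, and naming a depth takes about $\log\log\log H$ bits.

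**Comparisons with related works:** To our knowledge, all earlier upper bounds in this setting have logarithmic factors in the leading term. Zamir et al. (2026) remove such factors for time-inhomogeneous MDPs, where each transition vector meets only one value function. The separation from contextual bandits, and the idea of obtaining it from contexts that share states and feedback, are due to Chen (2026). We do not claim a faster-growing separation. We prove Theorem 2 because we need a bound for every $(S,A,H)$.

Our results assume known rewards and concern large $K$. The threshold on $K$ is polynomial in $(S,A,\log H)$, or alternatively independent of $H$ and exponential in $S$. The minimax learner is obtained by duality, and we make no claim about its running time.

## 2 Related Works

**Horizon-free RL:** Azar et al. (2017) obtained the leading term $\tilde O(H\sqrt{SAK})$ for per-step rewards in $[0,1]$. Under bounded total reward, Wang et al. (2020) and Zhang et al. (2021) reduced the dependence on $H$ to logarithms, and Li et al. (2021) and Zhang et al. (2022) removed it. We borrow the enumeration of stationary policies from Li et al. (2021), and the interruption of an episode at a poorly sampled pair from Zhang et al. (2022). Horizon truncation and the monotonicity of $V_t$ in $t$ are also used by Zhou et al. (2026).

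**Information-theoretic analysis:** Posterior sampling for RL was analyzed by Osband et al. (2013), and under arbitrary priors by Goo and Hong (2026). We build on the information ratio of Russo and Van Roy (2016) and the compressed learning targets of Dong and Van Roy (2018) and Hao and Lattimore (2022). The square-root potential and the use of minimax duality follow Lattimore and Szepesvári (2019). Weighting the posterior by optimal occupancies appears in Tarbouriech et al. (2023), chaining of information bounds in Asadi et al. (2018), and reference value functions in Zhang et al. (2020).

## 3 Preliminaries

### 3.1 Notations

The letter $C$ denotes absolute constants that may change between occurrences. Let $\log_+z=\log(e+z)$ and $\Gamma(z)=\log_+\log_+\log_+z$.

For distributions $p,q$ on a finite set, $pf$ is the mean of $f$ under $p$, and $D_{\rm H}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. We use $D_{\rm H}^2\le D_{\rm KL}$ and the elementary inequalities
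$$|qf-pf|\le D_{\rm H}\sqrt{2pf^2+2qf^2},\qquad |qf-pf|\le 2D_{\rm H}\sqrt{pf^2}+D_{\rm H}^2\|f\|_\infty,\tag{1}$$
$$qf\le 2pf+2D_{\rm H}^2\|f\|_\infty\quad\text{for } f\ge0.\tag{2}$$

### 3.2 Time-homogeneous MDPs

An MDP has $S$ states, $A$ actions, an initial state $s_1$ and a known reward $r(x)\in[0,1]$ for each pair $x=(s,a)$. Its transition kernel $P=(P_x)_x$ is unknown. The kernel is *admissible* if every possible trajectory of length $H$ from $s_1$ has total reward at most one. We assume $S\ge4$, $A\ge2$ and $H\ge3$, and define
$$\Lambda=\max\big\{1,\min\{S,H\|r\|_\infty\}\big\},\qquad B=SA\log(2SAK)\min\{A^S,\log_+H\}.$$
We write $X\lesssim_BY$ for $X\le CB^CY$, and $\mathrm{Var}_x$ for the variance under $P_x$.

### 3.3 Interaction protocol and regret

The learner plays $K$ episodes of length $H$ and may use its whole history at every step. Its regret is $K$ times the optimal value minus its expected total reward. Let $\mathfrak R(S,A,H,K)$ be the minimax regret over admissible kernels, for the worst reward function.

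There are finitely many deterministic learners. By the minimax theorem, it therefore suffices for an upper bound to control the Bayesian regret under every finitely supported prior.

### 3.4 Value functions

We index values by the remaining time and clip them:
$$V_0=0,\qquad V_t(s)=\min\Big\{2,\ \max_a\big[r(s,a)+P_{s,a}V_{t-1}\big]\Big\}\quad(t\ge1).$$
If $s$ is reachable at step $i$ and $t\le H-i+1$, then $V_t(s)$ is the usual optimal value and is at most one.

The recursion is monotone and non-expansive. Hence $V_t\le V_{t+1}$, and $\|V_{t+1}-V_t\|_\infty$ is non-increasing in $t$ with sum at most $2S$. This gives
$$\|V_{t+1}-V_t\|_\infty\le\min\{\|r\|_\infty,\ 2S/(t+1)\}.\tag{3}$$

We plan for $h=H-\lfloor H/(SK)\rfloor$ steps and act arbitrarily afterwards. By (3), this adds at most $4$ to the regret. Let $J_P(\pi)$ be the expected reward of $\pi$ in the first $h$ steps, and let $\pi_P$ maximize it.

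For step $i\le h$, let $x_i=(s_i,a_i)$, let $\mathcal F_i$ be the episode's history through $x_i$, and put $t_i=h-i$. The *gap* and the *variance* of the step are
$$g_i=V_{t_i+1}(s_i)-r(x_i)-P_{x_i}V_{t_i}\ge0,\qquad v_i=\mathrm{Var}_{x_i}(V_{t_i}).$$
For every policy run in $P$,
$$\mathbb E\sum_ig_i=V_h(s_1)-J_P(\pi),\qquad \mathbb E\Big[\sum_{j\ge i}g_j\,\Big|\,\mathcal F_i\Big]\le1,\qquad \mathbb E\Big[\sum_{j\ge i}v_j\,\Big|\,\mathcal F_i\Big]\le1.\tag{4}$$
The first two statements follow by telescoping. For the third, let $\chi(z)=2z-z^2$, which is increasing on $[0,1]$. Then $v_j=\chi(P_{x_j}V_{t_j})-P_{x_j}\chi(V_{t_j})$ and $P_{x_j}V_{t_j}\le V_{t_j+1}(s_j)\le1$, so this sum also telescopes.

## 4 The Upper Bound

Section 4.1 describes the algorithm. Section 4.2 constructs the surrogates, which are used only in the analysis. Section 4.3 states the regret bound, and Section 4.4 gives its consequences.

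### 4.1 Algorithm description

Each pair is initially *closed*.

- If $\log_+H\le A^S$, a pair opens after the first episode in which it is played.
- Otherwise, each $x=(s,a)$ has a list containing every stationary deterministic policy that plays $a$ at $s$, each repeated $\lceil8\log(SAK)\rceil$ times. To *probe* $x$ is to follow the next policy on its list for the rest of the episode. The pair opens when its list is exhausted.

Let $n_k(x)$ be the number of samples of $x$ before episode $k$ if $x$ is open, and zero otherwise. Let $\hat P_k$ be the empirical kernel, and let $\beta=C_0B$ for a large constant $C_0$. The confidence set $\mathcal G_k$ consists of the kernels $P'$ in the support of the prior such that $D_{\rm H}^2(P'_x,\hat P_{k,x})\le\beta/(4n_k(x))$ for all open $x$.

> **Algorithm 1: Anchored posterior sampling**
>
> 1. For $K_0=\lceil K^{9/10}\rceil$ episodes, draw $P'$ from the posterior and follow $\pi_{P'}$. If probes are in use, probe the first closed pair that this policy plays.
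> 2. Condition the posterior on $\mathcal G=\mathcal G_{K_0+1}$. If this event has posterior probability zero, act arbitrarily.
> 3. Number the remaining episodes from one and split them into phases $\{T,\dots,2T-1\}$, for $T=1,2,4,\dots$. The *anchor* of a phase is a uniformly random episode of the preceding phase, or episode one for the first phase.
> 4. In each episode, toss a fair coin. Accordingly draw $P'$ from either the current posterior or the posterior at the start of the anchor episode, and follow $\pi_{P'}$.

### 4.2 Constructing surrogate value functions

Fix an admissible $P$ and a tolerance $\epsilon\in(0,1/8]$. Fix a policy $\pi$, possibly randomized and history-dependent, and put
$$\gamma=V_h(s_1)-J_P(\pi),\qquad D=\log_+\log_+(\Lambda/\epsilon).$$
Expectations in this subsection are under $(P,\pi)$. We consider only pairs $(x,t)$ that occur as $(x_i,t_i)$ with positive probability.

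#### 4.2.1 A truncated distance

Define
$$\|f\|_x^2=P_x\min\{(f-P_xf)^2,\epsilon^2\}.$$
Centering is linear and $\min\{|\cdot|,\epsilon\}$ is subadditive, so $\|\cdot\|_x$ satisfies the triangle inequality.

For an integer offset $w\ge0$, define the right and left differences
$$R^w_t=V_{t+w}-V_t,\qquad L^w_t=\begin{cases}V_t-V_{t-w},&w\le t,\\ 1,&w>t.\end{cases}$$
At a pair $(x,t)$, put $\rho^w=\min\{1,P_xR_t^w\}$ and $\lambda^w=P_xL^w_t$. Both lie in $[0,1]$ and are non-decreasing in $w$. A subscript $i$ refers to the pair $(x_i,t_i)$.

Subtracting the definition of $g_{i+1}$ from the Bellman inequality for $V_{t_i\pm w}$ gives
$$\rho^w_{i+1}\le\min\{1,R^w_{t_i}(s_{i+1})\}+g_{i+1},\qquad \lambda^w_{i+1}\ge L^w_{t_i}(s_{i+1})-g_{i+1}.\tag{5}$$
There are two boundary cases. If $V_{t_i+w}(s_{i+1})$ is clipped, then $R^w_{t_i}(s_{i+1})\ge1$. If $w>t_{i+1}$, then $\lambda_{i+1}^w=1$. In both cases (5) still holds. Thus, up to the gaps, $\rho^w_i$ is a supermartingale and $\lambda_i^w$ is a submartingale.

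**Lemma 1.** *Let $w_i$ be $\mathcal F_i$-measurable offsets that change at most $N$ times and decrease at most $N_\downarrow$ times. Then*
$$\mathbb E\sum_i\|R^{w_i}_{t_i}\|_{x_i}^2\mathbf 1\{\rho_i^{w_i}\le\epsilon\}\le4\epsilon^2(1+\mathbb EN)+4\epsilon\gamma,$$
$$\mathbb E\sum_i\|L^{w_i}_{t_i}\|_{x_i}^2\mathbf 1\{\lambda_i^{w_i}\le\epsilon\}\le4\epsilon(1+\mathbb EN_\downarrow+\gamma).$$

*Proof.* Let $\psi(z)=\int_0^z\min\{y,2\epsilon\}\,dy$ and $\phi(z)=2\epsilon z-\psi(z)$. Both are non-decreasing and $2\epsilon$-Lipschitz. The function $\psi$ is convex, and $\phi=2\epsilon^2$ on $[2\epsilon,\infty)$. For $f\ge0$, the Jensen gap
$$P_x\psi(f)-\psi(P_xf)=\phi(P_xf)-P_x\phi(f)$$
is nonnegative. If $P_xf\le\epsilon$, it is at least $\frac12\|f\|_x^2$, because $\psi''=1$ on $(0,2\epsilon)$.

For the right differences, the expected sum of the Jensen gaps is at most
$$2\epsilon^2+\mathbb E\sum_{i<h}\big[\phi(\rho_{i+1}^{w_{i+1}})-\phi(R^{w_i}_{t_i}(s_{i+1}))\big].$$
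By (5), a summand is at most $2\epsilon g_{i+1}$ if the offset does not change. It is always at most $2\epsilon^2$.

For the left differences, the expected sum is at most
$$2\epsilon+\mathbb E\sum_{i<h}\big[\psi(L^{w_i}_{t_i}(s_{i+1}))-\psi(\lambda_{i+1}^{w_{i+1}})\big].$$
A summand is at most $2\epsilon g_{i+1}$ if the offset does not decrease. It is always at most $2\epsilon$. ∎

#### 4.2.2 Partition of the time axis

Let
$$u=\lceil\epsilon^2h/\Lambda\rceil,\qquad w(q)=2^{q+1}u-2,\qquad Q=\lceil\log_2(\Lambda/\epsilon^2)\rceil+1.$$
Then $w(Q)\ge h$. Call $(x,t)$ *regular* if $\rho^{w(0)}\le\epsilon$.

By (3), $\rho_1^{w(0)}\le2\Lambda w(0)/h\le4\epsilon^2$. By (5) and optional stopping, the trajectory meets an irregular pair with probability at most $4\epsilon+\gamma/\epsilon$. Applying (4) at the first such step gives
$$\mathbb E\sum_iv_i\mathbf 1\{(x_i,t_i)\text{ is irregular}\}\le4\epsilon+\gamma/\epsilon.\tag{6}$$

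**Lemma 2.** *One can assign an integer interval $I(x,t)$ to every regular pair, using at most $CD\epsilon^{-6}$ intervals for each $x$, such that*
$$e(x,t)=\frac1{|I(x,t)|}\sum_{t'\in I(x,t)}\|V_{t'}-V_t\|_x^2$$
*satisfies $\mathbb E\sum_{i\text{ regular}}e(x_i,t_i)\le CD(\epsilon+\gamma)$.*

*Proof.* **(1) Choice of the interval.** Put $\epsilon'=\epsilon^2/8$. At $(x,t)$, call a scale $q\in\{0,\dots,Q\}$ *flat* if both $\rho^{w(q)}$ and $\lambda^{w(q)}$ are at most $\epsilon'$. Call it *steep* if both exceed $\epsilon$. Scale $0$ is not steep, and scale $Q$ is not flat.

Let $q_-$ be the largest flat scale, or zero if there is none. Let $q_+\ge q_-$ be the largest scale that is not steep. Choose $q\in[q_-,q_+]$ so that $q+1$ is divisible by the highest possible power $2^j$ of two, and call $j$ the *depth*. There are at most $CD$ depths.

Both $q+1\pm2^j$ are divisible by $2^{j+1}$, so $q-2^j<q_-$ and $q+2^j>q_+$. Hence
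$$q-2^j\text{ is flat if it is at least }0,\qquad q+2^j\text{ is steep if it is at most }Q.\tag{7}$$
Two different scales $q<q'$ of depth $j$ satisfy $q+2^j\le q'-2^j$.

Let $I(x,t)$ consist of $2^qu$ consecutive integers starting at a multiple of $2^qu$. Choose it inside $[t,t+w(q)]$ if $\rho^{w(q)}\le\epsilon$. Otherwise $\lambda^{w(q)}\le\epsilon$, and we choose it inside $[t-w(q),t]$.

**(2) Number of intervals.** Let $F(t)=P_xV_t$. Call $0$, and every $t$ at which $\lfloor F(t)/\epsilon'\rfloor$ increases, a *breakpoint*. There are at most $C\epsilon^{-2}$ breakpoints. Scale $q+1$ is not flat, so a breakpoint lies within distance $w(q+1)$ of $t$. Given $q$, there are therefore at most $C\epsilon^{-2}$ possible intervals.

It remains to count the possible values of $q$. Suppose first that $q_->0$ and $q_+<Q$. Let $a$ be the last breakpoint not exceeding $t$, and let $b$ be the last one not exceeding $t+w(q_++1)$. Since $q_++1$ is steep, we have $t-a\le w(q_++1)$ and $F(b)>F(t)+\epsilon-\epsilon'$. Since $q_-$ is flat, $b-t>w(q_-)$. It follows that
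$$\log_2\frac{b-a}u\in[q_-,q_++3].$$
In the remaining cases, $[q_-,q_++3]$ contains $0$ or $Q$.

So $q$ lies within $2^j+3$ of one of $C\epsilon^{-4}$ numbers that depend only on $x$. As $2^j$ divides $q+1$, each depth allows at most $C\epsilon^{-4}$ values of $q$. This proves the count.

**(3) Number of changes of scale.** Fix a depth $j$ and consider the regular steps of that depth. Start a *period* at the first such step, and at each later one whose scale differs from that of the previous one. A period ends at the step where the next one starts, or at step $h$. Let $N_\uparrow$ and $N_\downarrow$ count the upward and downward changes of scale.

During a period with scale $q$, track $\lambda_i^{w(q+2^j)}$. If the period ends with an upward change, then by (7) this quantity falls from above $\epsilon$ to at most $\epsilon'$. In any other period it rises by at most one. By (5), its expected net fall over all periods is at most $\gamma$. Hence
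$$\tfrac\epsilon2\,\mathbb EN_\uparrow\le\gamma+1+\mathbb EN_\downarrow.$$

During a period with $q\ge2^j$, also track $\rho_i^{w(q-2^j)}$. It starts at most at $\epsilon'$. A downward change can only end such a period, and the tracked quantity then exceeds $\epsilon$. By (5),
$$\epsilon\,\mathbb EN_\downarrow\le\gamma+\epsilon'(1+\mathbb EN_\uparrow+\mathbb EN_\downarrow).$$

Since $\epsilon'=\epsilon^2/8$ and $\gamma\le1$, these two inequalities imply
$$\mathbb EN_\downarrow\le C(1+\gamma/\epsilon),\qquad \mathbb EN_\uparrow\le C(1+\gamma/\epsilon)/\epsilon.\tag{8}$$

**(4) Total error.** The quantity $e(x,t)$ is at most twice the average over $w\in\{0,\dots,w(q)\}$ of $\|R^w_t\|_x^2$ or of $\|L_t^w\|_x^2$, according to the side chosen.

Fix $y\in[0,1)$. Use the offset $\lfloor y(w(q)+1)\rfloor$ from the start of each period with scale $q$, and the offset zero before the first period. Lemma 1 and (8) bound both of the resulting sums by $C(\epsilon+\gamma)$. Integrating over $y$ and summing over the depths finishes the proof. ∎

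#### 4.2.3 Construct the surrogates

**Proposition 1.** *Let $0\le d(x,t)\le\mathbb P(x_{h-t}=x)$ and $d(x)=\sum_td(x,t)$. There are sets $E_x$ of times, and functions $\tilde V_{x,t}$ with values in $[0,2]$ that vanish for $t\in E_x$, such that:*

1. *For each $x$, at most $CD\epsilon^{-9}$ of the functions $\tilde V_{x,t}$ are distinct.*
2. *For each $x$, $\sum_{t\in E_x}d(x,t)\le\epsilon\,d(x)$.*
3. *$\sum_x\sum_{t\notin E_x}d(x,t)\,\mathrm{Var}_x(V_t-\tilde V_{x,t})\le CD(\epsilon+\gamma/\epsilon)$.*

*Proof.* Let $\bar v_x=\sum_td(x,t)\mathrm{Var}_x(V_t)/d(x)$. If $d(x)=0$ or $\bar v_x=0$, take $E_x=\emptyset$ and $\tilde V_{x,t}=0$. Otherwise let
$$E_x=\{t:\mathrm{Var}_x(V_t)>\bar v_x/\epsilon\}.$$
Property 2 is Markov's inequality. Set $\tilde V_{x,t}=0$ on $E_x$ and at irregular pairs. The cost of the irregular pairs is bounded by (6).

For the other pairs, we must control the part of the variance that the truncated distance ignores. Put $m_t=\epsilon\lfloor P_xV_t/\epsilon\rfloor$ and
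$$\theta_t=\mathrm{sign}(V_t-m_t)\,(|V_t-m_t|-\epsilon)_+,\qquad \Theta_t=P_x\big[\theta_t|\theta_t|\big].$$
Since $|\theta_t|\le|V_t-P_xV_t|$, we have $|\Theta_t|\le\bar v_x/\epsilon$. Give $t$ the label
$$\big(I(x,t),\ m_t,\ \lfloor\Theta_t/(\epsilon\bar v_x)\rfloor\big).$$
There are at most $CD\epsilon^{-9}$ labels.

Let $t<t'$ have the same label, and put $f=V_{t'}-V_t\ge0$. Then $P_xf\le\epsilon$ and $f\le2\epsilon+\theta_{t'}-\theta_t$.

- Where $f\le4\epsilon$, we have $(f-P_xf)^2\le16\min\{(f-P_xf)^2,\epsilon^2\}$.
- Where $f>4\epsilon$, we have $(f-P_xf)^2\le4(\theta_{t'}-\theta_t)^2$.

Since $(b-a)^2\le2(b|b|-a|a|)$ for $a\le b$, we obtain
$$\mathrm{Var}_x(f)\le16\|f\|_x^2+8(\Theta_{t'}-\Theta_t)\le16\|f\|_x^2+8\epsilon\bar v_x.$$

Within each label, choose $t^*$ minimizing $e(x,\cdot)$ and set $\tilde V_{x,t}=V_{t^*}$. The triangle inequality, averaged over the common interval, gives $\|V_t-V_{t^*}\|_x^2\le4e(x,t)$. Property 3 now follows from Lemma 2 and from $\sum_xd(x)\bar v_x\le1$, which is (4). ∎

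### 4.3 Regret analysis of Algorithm 1

**Theorem 1.** *For every reward function and every finitely supported prior on admissible kernels, the Bayesian regret of Algorithm 1 is at most*
$$C\sqrt{SAK\,\Gamma(\Lambda)}+CB^CK^{9/20}.$$
*Consequently, some learner satisfies this bound for every admissible kernel.*

The proof is in Appendix A.1. The second term is at most $C\sqrt K$ once
$$K\ge K_\star:=\big(SA\min\{A^S,\log_+H\}\big)^{C}.$$

### 4.4 Applications

Theorem 1 and the lower bound in Section 5 give the main result.

**Corollary 1 (Bounded total reward).** *For $K\ge K_\star$,*
$$\mathfrak R(S,A,H,K)=\Theta\Big(\sqrt{SAK\,\Gamma(\min\{S,H\})}\Big).$$
*In particular, $\sup_H\mathfrak R(S,A,H,K)=\Theta(\sqrt{SAK\,\Gamma(S)})$ for $K\ge A^{CS}$.*

**Corollary 2 (Bounded per-step reward).** *For time-homogeneous MDPs with rewards in $[0,1]$ and no restriction on their total, the minimax regret is $\Theta(H\sqrt{SAK})$ for $K\ge K_\star$.*

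*Proof.* Dividing the rewards by $H$ makes every kernel admissible and gives $\Lambda=1$, so Theorem 1 gives the upper bound.

For the lower bound, move from $s_1$ to one of $S-3$ uniformly random states. At each of these, let the $A$ actions lead randomly to an absorbing state with reward one or to an absorbing state with reward zero. Apply the bandit lower bound $\Omega(\sqrt{An})$ for $n\ge A$ rounds (Auer et al., 2002) at each state. ∎

## 5 The Lower Bound

**Theorem 2.** *For $K\ge S^2A$, we have $\mathfrak R(S,A,H,K)\ge C^{-1}\sqrt{SAK\,\Gamma(\min\{S,H\})}$.*

If $\min\{S,H\}$ is below any fixed constant, the bandit construction in Corollary 2 suffices. Otherwise we use the following instance, which is analyzed in Appendix A.2.

Let $M$ be a large power of two, and put
$$m=M^2/64,\quad b_i=(2M)^i,\quad N=b_{m+1},\quad\omega=M^{10},\quad n_0=64\omega^{8N+1},\quad T_\alpha=\tfrac H4\omega^{2\alpha-4N}.$$
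A *delay* is a state with a self-loop, so that its holding time is geometric. Actions matter only where stated, and surplus actions duplicate existing ones. The MDP has *hubs* $(i,z)\in[m]\times[2N]$, and an episode proceeds as follows.

1. **Timer.** A *rank* $\alpha$ is drawn uniformly from $\{N+1,\dots,2N\}$. The agent passes through $n_0$ identical delays with total mean $H-1-2T_\alpha$. A *score* $c$ is then drawn uniformly from $[M]$, and the agent enters hub $(1,\alpha-cb_1)$.
2. **Pull.** Each hub leads uniformly at random to one of its $R$ *gadgets*. A gadget is a complete binary tree that the agent navigates, with $M^2$ leaves. Each leaf has $A$ *arms*, so a gadget has $n=M^2A$ arms. An arm leads to a random outcome state $(i,z,y)$ with $y\in\{\pm1\}^M$.
3. **Claim.** Through another binary tree, the agent chooses $\tilde c\in[M]$. Put $\tilde\alpha=z+\tilde cb_i$. The agent passes through a delay with mean $T_{\tilde\alpha}/\omega$.
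4. **Update.** The score becomes $c=\tilde c\pm1$, with mean $\tilde c+y_{\tilde c}/4$. If $i=m$ or $c\in\{0,M+1\}$, the agent receives reward one with probability $c/(M+1)$ and enters a sink. Otherwise it enters hub $(i+1,\tilde\alpha-cb_{i+1})$, or the sink if that hub does not exist.

The hubs and gadgets do not record the score. The remaining time forces the agent to claim it truthfully, so each gadget serves $M$ different bandit problems.

We take the largest $M$ for which $H\ge4n_0$, $S\ge8NmM^2$, and at most $S/2$ states lie outside the gadgets. There are at most $CNn_0$ such states, and $\log\log(Nn_0)\le CM^2\log M$. Hence
$$\log M\ge\Gamma(\min\{S,H\})/C.$$
We set $R=\lfloor S/(8NmM^2)\rfloor$. The number $G=2NmR$ of gadgets then satisfies $SA/8\le Gn\le SA/4$.

## 6 Conclusion

For large $K$, horizon-free tabular RL is harder than contextual bandits by a factor of order $\sqrt{\log\log\log S}$. For a given horizon, the factor is $\sqrt{\log\log\log\min\{S,H\}}$, and it disappears when each reward is at most $1/H$. It remains open whether these rates hold down to $K\asymp SA$, and whether an efficient algorithm attains them.

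## A Proofs of the Theorems

### A.1 Proof of Theorem 1

Put $\eta_0=1/(4\beta)$ and $\eta=K^{-1/5}$. We may assume $\eta\le\eta_0$, since otherwise the regret is at most $K\le(4\beta)^5$.

Given counts $n(\cdot)$, the *load* of a trajectory is $U=\sum_{i\le h}1/n(x_i)$, where $1/0=\infty$. We write $U_k$ for the load under $n_k$, and $\mathbb E^{P,\pi}$ for the expectation over a trajectory of $\pi$ in $P$. The proof has five steps and uses Lemmas 3–5 from Appendix B.

**Step 1 (Warm-up).** Let $P^k$ be the posterior draw in warm-up episode $k$, let $\pi_k=\pi_{P^k}$, and put $a_k=\mathbb E^{P,\pi_k}\min\{U_k,\eta_0\}$. A probe does not affect this quantity, because the load is already infinite when the probe starts. By Lemma 4, $\sum_{k\le K_0}\mathbb Ea_k\le CB$.

Given the history, $P$ and $P^k$ have the same law. So both belong to $\mathcal G_k$ except with probability $C/K$. Lemma 3 gives
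$$\mathbb E[J_P(\pi_P)-J_P(\pi_k)]=\mathbb E[J_{P^k}(\pi_k)-J_P(\pi_k)]\le\mathbb E\big[2\sqrt{\beta a_k}+4\beta a_k\big]+C/K.$$
Including the at most $CB$ probes, the warm-up regret is $\lesssim_B\sqrt{K_0}\lesssim_BK^{9/20}$.

The same exchange of $P$ and $P^k$ gives $\mathbb E\,\mathbb E^{P,\pi_P}\min\{U_k,\eta_0\}\le4\mathbb Ea_k+C/K$. From now on, $n$ and $U$ refer to the counts at the end of the warm-up. Since $U\le U_k$, averaging over $k$ yields
$$\mathbb E\,\mathbb E^{P,\pi_P}\min\{U,\eta\}\lesssim_BK^{-9/10}.\tag{9}$$

The event $P\notin\mathcal G$ contributes at most $C$ to the regret. We condition on $P\in\mathcal G$ for the rest of the proof. This changes (9) by a constant factor, and makes the algorithm's posterior the true posterior.

**Step 2 (Linearization).** Let $P^\circ\in\mathcal G$ have the smallest optimal $h$-step value. From now on, $V_t$, $g_i$, $v_i$ and $\mathrm{Var}_x$ refer to $P^\circ$. Write $\delta_xf=(P_x-P_x^\circ)f$.

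Call step $i$ *kept* if all of the following hold:

- each $s_j$ with $j\le i$ is reachable at step $j$ under $P^\circ$;
- $\sum_{j\le i}1/n(x_j)\le\eta$;
- $\sum_{j\le i}(g_j+v_j)\le K^{3/10}$.

This event is $\mathcal F_i$-measurable. Let $\tau$ be the last kept step, or zero if there is none. For a policy $\pi$, define
$$u(\pi)=\mathbb E^{P^\circ,\pi}\min\{U,\eta\},\qquad\gamma(\pi)=\mathbb E^{P^\circ,\pi}\sum_{i\le\tau}g_i,$$
$$d^\pi(x,t)=\mathbb P^{P^\circ,\pi}(x_{h-t}=x,\ h-t\le\tau).$$
Then $\sum_xd^\pi(x)/n(x)\le u(\pi)$. Pairs with $n(x)=0$ are never kept, and we omit them from all sums.

The choice of $P^\circ$ and (4) give $\gamma(\pi_P)\le J_P(\pi_P)-J_{P^\circ}(\pi_P)$. By Lemma 3 and (9),
$$\mathbb Eu(\pi_P)\lesssim_BK^{-9/10},\qquad\mathbb E\gamma(\pi_P)\lesssim_BK^{-9/20}.\tag{10}$$

Fix $\pi$ and $P\in\mathcal G$, and abbreviate $u=u(\pi)$ and $\gamma=\gamma(\pi)$. Let $Y=\sum_{i\le\tau}(\delta_{x_i}V_{t_i}-g_i)$. Telescoping gives
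$$\big|J_P(\pi)-V_h(s_1)-\mathbb E^{P,\pi}Y\big|\le2\,\mathbb P^{P,\pi}(\tau<h).$$

For nonnegative $z_i$, we have $(\sum_iz_i)^2\le2\sum_iz_i\sum_{j\ge i}z_j$. With (4), this shows that under $P^\circ$ the second moment of $\sum_i(g_i+v_i)$ is at most $8$, and that of $\sum_{i\le\tau}g_i$ is at most $2\gamma$. In particular,
$$\mathbb P^{P^\circ,\pi}(\tau<h)\le u/\eta+8K^{-3/5}.$$

By (1), $|\delta_{x_i}V_{t_i}|\le2\sqrt{\beta v_i/n(x_i)}+2\beta/n(x_i)$. Cauchy–Schwarz then gives
$$|Y|\le CK^{3/10},\qquad\mathbb E^{P^\circ,\pi}Y^2\le C(\gamma+\beta\eta).$$
By Lemma 3, the stopped trajectories under $P$ and $P^\circ$ satisfy $D_{\rm H}^2\le4\beta u$. Applying (1) to $Y$ and (2) to $\mathbf 1\{\tau<h\}$ yields
$$\Big|J_P(\pi)-V_h(s_1)+\gamma-\sum_{x,t}d^\pi(x,t)\,\delta_xV_t\Big|\le C\Big(\frac u\eta+K^{-3/5}+\beta uK^{3/10}+\sqrt{\beta u(\gamma+\beta\eta)}\Big).\tag{11}$$
The right side depends on $\pi$ but not on $P$. By (10), its mean for $\pi=\pi_P$ is $\lesssim_BK^{-11/20}$.

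Let $\mathbb E_k$ and $\mathrm{Cov}_k$ condition on the history before episode $k$ of the main stage. Let $\mathrm{reg}_k$ be the expected $h$-step regret of a policy drawn from that posterior, and write $d^P=d^{\pi_P}$. Given the history, this policy is an independent copy of $\pi_P$. The gap terms in (11) therefore cancel, and
$$\mathrm{reg}_k\le\mathbb E\sum_{x,t}\mathrm{Cov}_k\big(d^P(x,t),\delta_xV_t\big)+CB^CK^{-11/20}.\tag{12}$$

**Step 3 (Bound for a few directions).** Fix a phase of length $T$. Let $\mathbb E_*$ condition on all anchor indices and on the history before this phase's anchor. Put
$$d_*=\mathbb E_*d^P,\qquad u_*=\mathbb E_*u(\pi_P),\qquad\gamma_*=\mathbb E_*\gamma(\pi_P).$$
Pairs with $d_*(x)=0$ contribute nothing and are omitted.

A *piece* consists of sets $\mathcal T_x$ of times and functions $f_{x,t}$ with $\|f_{x,t}\|_\infty\le2$, all determined at the anchor. It has parameters $(M,p,v)$ if, for each $x$, at most $M$ of the functions are distinct, and
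$$\sum_{t\in\mathcal T_x}d_*(x,t)\le p\,d_*(x)\ \text{ for all }x,\qquad\sum_x\sum_{t\in\mathcal T_x}d_*(x,t)\mathrm{Var}_x(f_{x,t})\le v.$$
Let $\mathcal C_k=\sum_x\sum_{t\in\mathcal T_x}\mathrm{Cov}_k(d^P(x,t),\delta_xf_{x,t})$ and $v'=v+\beta u_*$. We claim that
$$\mathbb E_*\mathcal C_k\le C\sqrt{\beta pu_*v'},\tag{13}$$
$$\mathbb E_*\sum_{k=T}^{2T-1}\mathcal C_k\le Cp^{1/4}\sqrt{SATv'\log(eM)}+CT\beta\sqrt{SA\eta u_*v'}.\tag{14}$$

For a function $f$ at $x$, put $\sigma^2=\mathrm{Var}_x(f)+\beta/n(x)$. By (1) and (2), every $P\in\mathcal G$ satisfies
$$|\delta_xf|\le C\sigma\sqrt{\beta/n(x)},\qquad P_x(f-P^\circ_xf)^2\le C\sigma^2.\tag{15}$$
For $W\ge0$ we have $|\mathrm{Cov}(W,Z)|\le2\|Z\|_\infty\mathbb EW$. Together with (15) and Cauchy–Schwarz, this proves (13).

For (14), fix $x$ and $k$. Let $O$ be the policy and trajectory of episode $k$, and let $N\le\eta n(x)$ count its kept visits to $x$. Let $\bar N$ and $\bar N^P$ be the means of $N$ under $P^\circ$ and $P$, including the random choice of the policy. The coin toss gives
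$$\bar N=\tfrac12\big(\mathbb E_kd^P(x)+d_*(x)\big).$$
By Lemma 3, the corresponding stopped laws satisfy $D_{\rm H}^2\le\zeta_k^2:=2\beta(\mathbb E_ku(\pi_P)+u_*)$.

Let $W\ge0$ be a function of $P$ with $\bar W=\mathbb E_kW>0$. Let $\mathbb Q$ be the conditional law of $O$, and let $\mathbb Q^W$ be its law when the posterior is reweighted by $W/\bar W$. We show that
$$\mathrm{Cov}_k(W,\delta_xf)\le\frac{C\bar W\sigma}{\sqrt{\bar N}}\Big(D_{\rm H}(\mathbb Q^W,\mathbb Q)+\zeta_k\sqrt{\beta\eta}\Big).\tag{16}$$

Put $\kappa=\zeta_k\sqrt{\eta n(x)/\bar N}$. If $\kappa>1$, then (16) follows from (15). Otherwise, (1) gives $|\bar N^P-\bar N|\le3\kappa\bar N$. Consider the statistic
$$Z=\sum_{i\le\tau:\ x_i=x}\big(f(s_{i+1})-P_x^\circ f\big).$$
Given $P$, it is a martingale sum plus $N\delta_xf$, so its mean is $\bar N^P\delta_xf$. By (15) and $\beta\eta\le1$, its second moment is at most $C\sigma^2\bar N$. Hence (1) gives
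$$\mathrm{Cov}_k(W,\bar N^P\delta_xf)=\bar W(\mathbb Q^WZ-\mathbb QZ)\le C\bar W\sigma\sqrt{\bar N}\,D_{\rm H}(\mathbb Q^W,\mathbb Q).$$
Replacing $\bar N^P$ by $\bar N$ costs at most $C\kappa\bar N\bar W\sigma\sqrt{\beta/n(x)}$. This proves (16).

Now index the distinct functions at $x$ by $c$. Let $W_c$ be the sum of $d^P(x,t)$ over the times $t\in\mathcal T_x$ that use function $c$. Define
$$\nu_k=\sum_c\sigma_c^2\bar W_c,\qquad\mathcal I_k=\sum_c\sigma_c^2\bar W_cD_{\rm H}^2(\mathbb Q^{W_c},\mathbb Q),\qquad p_k=\min\Big\{1,\frac{\sum_c\bar W_c}{d_*(x)}\Big\}.$$
Since $\sum_c\bar W_c/\bar N\le2p_k$, (16) and Cauchy–Schwarz bound the contribution of $x$ to $\mathcal C_k$ by
$$C\sqrt{p_k\mathcal I_k}+C\zeta_k\sqrt{\beta\eta\nu_k}.$$

The sequence $\nu_k$ is a martingale, whose value at the anchor we call $\nu_*(x)$. Also $\mathbb E_*p_k^2\le p$, so $\mathbb E_*[p_k\sqrt{\nu_k}]\le\sqrt{p\nu_*(x)}$. Applying Lemma 5 to the weights $\sigma_c^2W_c$ gives
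$$\mathbb E_*\sum_k\sqrt{p_k\mathcal I_k}\le\Big(\mathbb E_*\sum_kp_k\sqrt{\nu_k}\Big)^{1/2}\Big(\mathbb E_*\sum_k\frac{\mathcal I_k}{\sqrt{\nu_k}}\Big)^{1/2}\le Cp^{1/4}\sqrt{T\nu_*(x)\log(eM)}.$$
Finally, $\sum_x\nu_*(x)\le v'$ and $\mathbb E_*\zeta_k^2=4\beta u_*$. Summing over $x$ proves (14).

**Step 4 (Chaining).** Consider the policy that draws $P'$ from the anchor posterior, follows $\pi_{P'}$ on kept steps, and acts optimally for $P^\circ$ afterwards. In $P^\circ$, its suboptimality is $\gamma_*$ and its occupancy dominates $d_*$. So Proposition 1 applies to $d_*$.

Put $\bar D=\log_+\log_+\Lambda$ and $\epsilon_l=2^{-l}/(8\bar D)$. Let $L$ be the first index $l\ge0$ with $\epsilon_l\le K^{-1/5}$. For $l=0,\dots,L$, Proposition 1 gives surrogates $\tilde V^l$, sets $E^l_x$ and error bounds
$$e_l=CD_l(\epsilon_l+\gamma_*/\epsilon_l),\qquad\text{where } D_l\le\bar D+\log(1/\epsilon_l).$$
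We have $D_l\epsilon_l\le C2^{-l/2}$, and both $L$ and $D_l$ are $\lesssim_B1$. By (10),
$$\mathbb Ee_l\le C2^{-l/2}+CB^CK^{-1/4},\qquad\mathbb Ee_L\lesssim_BK^{-1/5}.\tag{17}$$

Set $\tilde V^{-1}=0$, $E_x^{-1}=\emptyset$ and $e_{-1}=1$, which is a valid error bound by (4). Decompose
$$V_t=\sum_{l=0}^L\big(\tilde V^l_{x,t}-\tilde V^{l-1}_{x,t}\big)+\big(V_t-\tilde V^L_{x,t}\big).$$
For each $x$, the $l$-th increment takes at most $M_l$ values, where $\log(eM_l)\le C(l+\Gamma(\Lambda))$. Split it into two pieces.

- Outside $E^l_x\cup E_x^{l-1}$, it has $p=1$ and $v=2(e_l+e_{l-1})$.
- On $E^l_x\cup E_x^{l-1}$, it has $p=3\epsilon_l$ and $v=2(e_l+e_{l-1}+2)$.

By (10), (14) and (17), the total expected contribution of these pieces over the phase is at most
$$C\sqrt{SAT}\sum_{l\ge0}2^{-l/4}\sqrt{l+\Gamma(\Lambda)}+CB^C\big(\sqrt T K^{-1/8}+TK^{-11/20}\big).$$

The last term of the decomposition also gives two pieces. Outside $E_x^L$ it has $(p,v)=(1,e_L)$, and on $E_x^L$ it has $(p,v)=(\epsilon_L,1)$. By (13), each contributes $\lesssim_BK^{-9/20}K^{-1/10}$ per episode.

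Substituting into (12) and using $T\le K$, we obtain
$$\sum_{k=T}^{2T-1}\mathrm{reg}_k\le C\sqrt{SAT\,\Gamma(\Lambda)}+CB^CK^{9/20}.\tag{18}$$

**Step 5 (Summing over phases).** Regrets are nonnegative, so we may run the last phase to completion. The algorithm's regret in episode $k$ is the average of $\mathrm{reg}_k$ and the regret of an anchor draw. The latter is the mean of $\mathrm{reg}_{k'}$ over the preceding phase, or $\mathrm{reg}_1$ in the first phase. Thus (18), with a larger constant, bounds the regret of each phase. Summing over the $O(\log K)$ phases and adding the warm-up regret proves the theorem. ∎

### A.2 Proof of Theorem 2

Put $T=\lceil1000Km/(Gn)\rceil$ and $\Delta=\sqrt{\log M/(2T)}$. Since $K\ge S^2A$, we have
$$T\le2000Km/(Gn),\qquad\Delta\le1/(4mM),\qquad GM\le Km/1000.$$

In the *base* MDP, every arm produces a uniform $y$. Under the prior, the arms are independent. Each has *type* $c$ with probability $1/n$ for every $c\in[M]$, and is otherwise unchanged. An arm of type $c$ produces $y$ with probability $2^{-M}(1+\Delta y_c)$. All these MDPs are admissible. Values $V_t$ and gaps below refer to the base MDP with horizon $H$.

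**Step 1 (Truthful claims are optimal).** Say that the agent is *on schedule* if all its claims so far equal its score and its remaining time lies in $[T_\alpha,3T_\alpha]$. Put $\zeta=M^{-6}$.

The timer has variance at most $H^2/n_0$. By Chebyshev's inequality, it leaves a remaining time in $[\frac32T_\alpha,\frac52T_\alpha]$ except with probability $1/\omega$. As long as $\tilde\alpha\le\alpha$, the rest of the episode takes expected time at most $CmMT_\alpha/\omega$. Markov's inequality then gives two facts, each with probability at least $1-\zeta$:

- a truthful agent stays on schedule from the timer to the end;
- from any position on schedule, a truthful agent finishes in time.

In contrast, a delay with $\tilde\alpha>\alpha$ is cleared in time $3T_\alpha$ with probability at most $3/\omega\le\zeta$.

A claim at level $i$ changes the claimed rank, initially $\alpha$, by $(\tilde c-c)b_i$. Since $b_i>M\sum_{j<i}b_j$, the first claim with $\tilde c>c$ has $\tilde\alpha>\alpha$, whatever lower claims preceded it. Until such a claim, the score is a supermartingale in the base MDP. Under truthful claims it is a martingale.

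Therefore, at an outcome state reached on schedule with score $c$,
$$\Big|V_t(i,z,y)-\frac{c+y_c/4}{M+1}\Big|\le\zeta.\tag{19}$$
Every false claim leads to a value of at most $(c-3/4)/(M+1)+\zeta$. It thus incurs a total gap of at least $1/(4M)$.

**Step 2 (Regret in terms of hits).** A *hit* is a pull whose outcome state is reached on schedule and whose arm has type equal to the current score. Let $X$ be the number of hits in an episode, and let $\gamma$ be the expected total gap.

By telescoping, the value of any policy in a perturbed MDP equals
$$V_H(s_1)-\gamma+\Delta\,\mathbb E\sum_{\text{pulls}}\kappa.$$
Here $\kappa=2^{-M}\sum_yy_{c'}V_t(i,z,y)$ for an arm of type $c'$, and $\kappa=0$ for an unchanged arm.

Always $|\kappa|\le1$. On schedule, (19) shows that $\kappa$ is within $\zeta$ of $\mathbf 1\{\text{hit}\}/(4(M+1))$. There are at most $m$ pulls, and by Step 1 some pull is off schedule with probability at most $\zeta+4M\gamma$. Since $4mM\Delta\le1$, every policy has value at most
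$$V_H(s_1)+\Delta\Big(\frac{\mathbb EX}{4(M+1)}+2m\zeta\Big).\tag{20}$$
A policy with $\gamma=0$ has value at least the same expression with $-2m\zeta$ in place of $2m\zeta$.

All arms of a gadget are tied in the base MDP. So there is a policy with $\gamma=0$ that pulls an arm whose type equals its score whenever one exists. At each level, such an arm exists with probability $1-(1-1/n)^n\ge1/2$, independently of the earlier levels.

The initial score lies in $[M/4,3M/4]$ with probability at least $1/2$. Its total drift is at most $m\Delta\le1$. By Kolmogorov's inequality, it then reaches $0$ or $M+1$ with probability at most $m/(M/5)^2=25/64$. This policy therefore makes all $m$ pulls on schedule with probability at least $1/4$. Averaged over the prior, it has $\mathbb EX\ge m/8$.

**Step 3 (Every learner has few hits).** Call an arm *heavy* if it is pulled more than $T$ times in the $K$ episodes. At most a fraction $1/1000$ of the arms are heavy.

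Whether an arm is heavy depends on its type only through its first $T$ outcomes. The $\chi^2$-divergence of their law under a uniformly random type from their base law is
$$\frac{(1+\Delta^2)^T-1}M\le M^{-1/2}.$$
So conditioning on an arm having a type raises its probability of being heavy by at most $M^{-1/4}$. The expected number of heavy arms with a type is thus at most $GM(10^{-3}+M^{-1/4})\le GM/500$.

The arms that are not heavy yield at most $TGM\le1000Km/M$ hits in expectation.

Fix a gadget at hub $(i,z)$ and a score $c$. An arrival on schedule with this score requires $\alpha=z+cb_i$. At most $2^{i-1}$ score paths end at $c$, and each has probability at most $M^{-1}((1+\Delta)/2)^{i-1}$. So in each episode, such an arrival has conditional probability at most
$$q=\frac2{NMR}=\frac{4m}{GM}.$$
The number of arrivals is dominated by a binomial $(K,q)$ variable. Its expected excess over $2qK$ is at most one, because $(z-2qK)_+\le(z-qK)^2/(4qK)$.

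The heavy arms therefore yield at most $2qK\cdot GM/500+GM$ hits in expectation. For large $M$, the expected total number of hits is at most
$$Km\Big(\frac{1000}M+\frac8{500}+\frac1{1000}\Big)\le\frac{Km}{32}.$$

**Step 4 (Conclusion).** By Steps 2 and 3, the Bayesian regret of any learner is at least
$$K\Delta m\Big(\frac{1/8-1/32}{4(M+1)}-4\zeta\Big)\ge\frac{K\Delta M}C\ge\frac{\sqrt{SAK\log M}}C.$$
Since $\log M\ge\Gamma(\min\{S,H\})/C$, the theorem follows. ∎

## B Technical Lemmas

### B.1 Change of dynamics

The first assertion below is a bounded form of the subadditivity of the squared Hellinger distance (cf. Jayram, 2009).

**Lemma 3.** *Let $P,P'$ be admissible kernels with $D_{\rm H}^2(P_x,P_x')\le\beta/n(x)$ for all $x$, and let $\beta\eta\le1/4$. Fix a policy $\pi$ and put $u=\mathbb E^{P,\pi}\min\{U,\eta\}$. Stop the trajectory at a stopping time of $(\mathcal F_i)$ that is no later than the first step at which the load exceeds $\eta$. Then the stopped laws $p,q$ under $P,P'$ satisfy $D_{\rm H}^2(p,q)\le4\beta u$. Moreover,*
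$$\mathbb E^{P',\pi}\min\{U,\eta\}\le4u,\qquad J_{P'}(\pi)-J_P(\pi)\le2\sqrt{\beta u}+u/\eta.$$

*Proof.* For each observed transition, let $z_i=D_{\rm H}^2(P_{x_i},P'_{x_i})$. Put $\Sigma=\sum_iz_i$, so that $\Sigma\le\beta\min\{U,\eta\}\le1/4$.

Running $\pi$ with transitions proportional to $\sqrt{P_xP'_x}$ gives the stopped law $\mu=\sqrt{pq}/\prod_i(1-z_i/2)$. It satisfies $\mu\le2\sqrt{pq}\le3p+(\sqrt p-\sqrt q)^2$. Hence
$$D_{\rm H}^2(p,q)=2\mu\Big[1-\prod_i(1-z_i/2)\Big]\le\mu\Sigma\le3\beta u+\tfrac14D_{\rm H}^2(p,q).$$
This is the first assertion.

For the other two, stop exactly when the load exceeds $\eta$. The second assertion follows from (2). For the third, let $f$ equal one if the trajectory is stopped, and its total reward otherwise. Then $J_{P'}(\pi)\le qf$, $pf\le J_P(\pi)+u/\eta$ and $qf-pf\le D_{\rm H}(p,q)$. ∎

### B.2 Counts during the warm-up

**Lemma 4.** *At most $CB$ warm-up episodes meet a closed pair in their first $h$ steps. With probability at least $1-C/K$, we have $P\in\mathcal G_k$ for all $k\le K_0+1$, and the realized loads satisfy $\sum_{k\le K_0}\min\{U_k,1\}\le CB$.*

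*Proof.* Each episode that meets a closed pair opens it or uses one entry of its list. This gives the first assertion.

Fix $P$. We first show that, with the required probability, the positive counts of each $x$ lie in a deterministic interval whose endpoints have log-ratio at most $\ell=CB/(SA)$. Without probes, take the interval $[1,KH]$.

With probes, let $\omega(x)$ be the largest expected discounted number of visits to $x$ starting from $x$, with discount $1-1/H$. This is a discounted MDP, so a stationary deterministic policy on the list of $x$ attains $\omega(x)$.

Every probe lasts at least $T=\lfloor H/(SK)\rfloor+1$ steps. Let $N$ count this policy's visits to $x$ in $T$ steps from $x$. The strong Markov property gives
$$\omega(x)\le\frac{\mathbb EN}{1-(1-1/H)^T}\le2SK\,\mathbb EN,\qquad\mathbb EN^2\le2(\mathbb EN)^2.$$
By the Paley–Zygmund inequality, $N\ge\omega(x)/(4SK)$ with probability at least $1/8$. All repetitions fail with probability at most $1/(SAK)$.

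Conversely, any episode visits $x$ at most $e\,\omega(x)$ times in expectation. The total count therefore exceeds $eSAK^2\omega(x)$ with probability at most $1/(SAK)$. A union bound over $x$ gives the intervals.

Cover each interval by $O(\ell)$ dyadic blocks, and apply the maximal form of Bernstein's inequality to every pair, next state and block. With probability at least $1-1/K$, every empirical transition probability based on a count $n$ in the interval satisfies
$$|\hat p-p|\le C\big(\sqrt{p\ell/n}+\ell/n\big).$$
Thus $(\sqrt{\hat p}-\sqrt p)^2\le C\ell/n$, and summing over next states gives $P\in\mathcal G_k$.

Finally, $\min\{1,z\}\le2\log(1+z)$ for $z\ge0$. So an episode that meets no closed pair satisfies
$$\min\{U_k,1\}\le2\sum_{x\text{ open}}\log\frac{n_{k+1}(x)}{n_k(x)}.$$
These terms telescope to at most $2SA\ell\le CB$. ∎

### B.3 An information potential

**Lemma 5.** *Let $W_1,\dots,W_M\ge0$ be functions of $P$, and let $O_k$ be the successive observations. Put $\nu_{k,c}=\mathbb E_kW_c$ and $\nu_k=\sum_c\nu_{k,c}$. Let $\mathbb Q_k$ be the conditional law of $O_k$, let $\mathbb Q_k^c$ be its law under the posterior reweighted by $W_c$, and define*
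$$\mathcal I_k=\sum_c\nu_{k,c}D_{\rm H}^2(\mathbb Q_k^c,\mathbb Q_k).$$
*Then, with the convention $0/0=0$,*
$$\mathbb E_{k_0}\sum_{k\ge k_0}\frac{\mathcal I_k}{\sqrt{\nu_k}}\le8\log(eM)\sqrt{\nu_{k_0}}.$$

*Proof.* Put $\ell=\log(eM)$. Let $\Psi_k\le\ell\nu_k$ be $\nu_k$ times the entropy of $(\nu_{k,c}/\nu_k)_c$.

Draw $c$ with probability $\nu_{k,c}/\nu_k$, and then draw $O\sim\mathbb Q^c_k$. Let $\bar{\mathbb Q}$ be the marginal law of $O$, and let $\mathbb I$ be the mutual information of $c$ and $O$. Bayes' rule gives $\nu_{k+1,c}=\nu_{k,c}\mathbb Q_k^c(O_k)/\mathbb Q_k(O_k)$. Consequently,
$$\mathbb E_k\Psi_{k+1}=\Psi_k-\nu_k\mathbb I,\qquad\mathbb E_k\sqrt{\nu_{k+1}}=\sqrt{\nu_k}\big(1-\tfrac12D_{\rm H}^2(\bar{\mathbb Q},\mathbb Q_k)\big).$$

By concavity of the square root, the potential $\Phi_k=\sqrt{\ell\Psi_k}+\sqrt{\nu_k}$ satisfies
$$\Phi_k-\mathbb E_k\Phi_{k+1}\ge\tfrac12\sqrt{\nu_k}\big(\mathbb I+D_{\rm H}^2(\bar{\mathbb Q},\mathbb Q_k)\big)\ge\frac{\mathcal I_k}{4\sqrt{\nu_k}}.$$
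The last step uses $D_{\rm H}^2\le D_{\rm KL}$ and the triangle inequality. Summing over $k$ and using $0\le\Phi_k\le2\ell\sqrt{\nu_k}$ proves the lemma. ∎
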